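# Assisted graphical models without normality: a nearly quadratic minimax gain from regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene expressions are often profiled together with their regulators, and the assisted graphical model uses the regulators to estimate the expression network. Its theory, however, gives the same rate as the analysis of expressions alone. We show that, without normality, regulators change the order of the minimax sample size. In our model, each expression is a parametric, monotone, possibly nonadditive function of a sparse combination of regulators and of noise independent of them. Both input distributions are unknown, with low-dimensional marginal densities bounded by a polynomially decaying envelope. The network has $p$ genes, fixed maximum degree $d$, and edges of $L_1$ strength at least $\varepsilon$. Low-dimensional marginals of the expressions have Sobolev smoothness $\beta>0$.

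With $q$ regulators, a new assisted estimate recovers the network from $O(\varepsilon^{-2}\log(pq/\varepsilon))$ subjects, for every fixed $d$ and $\beta$. When $\beta<(d+1)/4$ and $q\ge p>d$, the minimax sample size with expressions alone has exact order $\varepsilon^{-4}\log(1/\varepsilon)+\varepsilon^{-2}\log p$. If, in addition, $p$ and $q$ grow polynomially in $1/\varepsilon$, then $n$ subjects with regulators are worth order $n^2/\log n$ subjects without them. For larger $\beta$, the gain remains polynomial. The assisted rate can fail if independence is weakened to zero correlation.

**Keywords:** assisted analysis; gene expression; graphical model; minimax sample size; nonparametric estimation

## 1 | INTRODUCTION

Networks are a central tool in the analysis of gene expression data. In a conditional network, two genes are connected if they are dependent given all other genes. Under normality, the edges are the nonzero entries of the precision matrix, and they can be estimated by neighborhood selection or the graphical Lasso.<sup>1,2</sup> The main practical obstacle is the sample size, especially when edges are weak.

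Multidimensional profiling offers a possible remedy. Regulators, such as copy number variations, methylation, and microRNAs, are measured on the same subjects, and they have been used to assist regression and clustering.<sup>3,4</sup> Fan et al<sup>5</sup> brought this idea to networks. Their assisted graphical model (AGM) splits the expressions into a regulated part and a residual, estimates the two covariance matrices separately, and adds them. The target remains the network of the expressions themselves. In simulation, the AGM helps most with weak edges. Its proved convergence rate, however, is that of the graphical Lasso. The method also relies on normality, which its authors note may fail in practice. This leaves open whether regulators can reduce the order of the sample size needed to learn a network.

Without normality, the problem is much harder. Conditional independence cannot be tested without further restrictions,<sup>6</sup> and the optimal rates under smoothness restrictions are nonparametric.<sup>7</sup> For example, Gao et al<sup>8</sup> obtained the optimal sample size $\varepsilon^{-(5\beta+2)/(2\beta)}\log p$ for a class of $\beta$-smooth poly-forests with signal strength $\varepsilon$.

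The closest earlier results on the use of covariates concern density estimation. Frees<sup>9</sup> and Giné and Mason<sup>10</sup> showed that the density of a function of independent observed inputs can be estimated at the root-$n$ rate by recombining the inputs. Schick and Wefelmeyer<sup>11</sup> developed this idea for the density of a regression response. These estimates smooth over all recombined pairs. With bandwidth $h$ in dimension $s$, their variance contains a term of order $n^{-2}h^{-s}$, so the usual bounds give the root-$n$ rate only for smoothness $\beta\ge s/2$. In a network, $s$ must exceed the degree, and this requirement is restrictive.

In this article, we compare the minimax sample sizes for network recovery with and without regulators, over the same class of distributions. The comparison rests on two developments.

First, we fit each input distribution in a spectral norm before recombining. This gives the root-$n$ rate, up to a logarithm, in every fixed dimension and for every positive smoothness. It also allows unknown, nonadditive regulation.

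Second, we prove that no method based on expressions alone can do as well, even if it knows that the regulation model holds. For $\beta<(d+1)/4$, we determine the sample size of the best such method up to a constant. Its exponent is familiar from $\ell_1$ balls in Gaussian sequence models.<sup>12,13</sup> The work here is to realize it with bounded input densities and a sparse network, for which we adapt a product of Salem and Zygmund.<sup>14</sup> To our knowledge, a polynomial separation between assisted and unassisted network recovery has not been established before.

Section 2 presents the method and its statistical properties. Section 3 uses three examples to explain when the gain occurs, and Section 4 discusses limitations. Proofs are given in the Appendices.

## 2 | METHODS

Let $(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,n$, be iid copies of $(\mathbf x,\mathbf y)$. Here $\mathbf y$ contains $p\ge2$ expressions and $\mathbf x$ contains $q$ regulators. Consider the model

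$$y_j=\psi_j(u_j,w_j),\qquad u_j=\mathbf b_j^\top\mathbf x,\qquad j=1,\dots,p, \tag{1}$$

where the noise vector $\mathbf w$ is independent of $\mathbf x$. The components of $\mathbf x$ may be dependent, and so may those of $\mathbf w$. The link $\psi_j(u,w)=u+w$ gives the regression model of the AGM.

For a vector $v$, write $|v|$ for its maximum norm and $\langle v\rangle=1+|v|$. For a matrix, $\|\cdot\|$ is the spectral norm. Four constants are fixed throughout: a degree bound $d\ge1$, a bound $k\ge1$ on the number of regulators per gene, a smoothness $\beta>0$, and a regularity bound $M\ge1$. Put $m=2d+1$. Unless stated otherwise, positive constants $c$ and $C$ depend only on $(d,k,\beta,M)$ and may change from line to line.

The unknown links belong to a known class $\Psi$ that contains $u+w$ and has two properties.

* Each $\psi\in\Psi$ satisfies $|\psi(0,0)|\le M$, and its difference quotients in each argument lie in $[1/M,M]$.
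* For each $\eta\in(0,1/2]$, there is a subset $\Psi_\eta\subset\Psi$ of size at most $\eta^{-M}$ that approximates every member of $\Psi$ to within $\eta$, uniformly on $[-1/\eta,1/\eta]^2$.

A nonadditive example is $\{u+w+\theta\tanh(u)\tanh(w):|\theta|\le1/2\}$.

Let $f$ be the density of $\mathbf y$, and let $f_S$ be its marginal on a set $S$ of genes. For a density $g$ whose coordinates are partitioned into $A_0,A_1,A_2$, define

$$\Pi g=\frac{g_{A_0\cup A_1}\,g_{A_0\cup A_2}}{g_{A_0}},\qquad \Delta_g(A_1,A_2\mid A_0)=\|g-\Pi g\|_1,$$

with $0/0=0$ and $g_\emptyset=1$. The strength of the pair $(j,l)$ is $\Delta_{jl}=\Delta_f(j,l\mid\text{all other genes})$. The network $G$ joins $j$ and $l$ if and only if $\Delta_{jl}>0$. As in the AGM, $G$ depends only on the distribution of $\mathbf y$.

### 2.1 | Estimating the marginal densities

Fix a set $S$ of $s\le m$ genes. Suppose for now that their coefficients and links are given, so that $\mathbf u_S$ and $\mathbf w_S$ can be computed for each subject. Write $\psi=(\psi_j)_{j\in S}$, acting coordinatewise.

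For an accuracy parameter $\tau\in(0,1/2]$, set

$$R=\tau^{-1/(m+1)},\qquad h=\tau^{2/\min(\beta,1)},\qquad \delta=\tau h/R .$$

Let $\mathcal U=\delta\mathbb Z^s\cap[-R,R]^s$. Let $\mathcal Z$ be the set of half-open cubes of the grid $h\mathbb Z^s$ that meet $[-3MR,3MR]^s$. For $u,w\in\mathcal U$, the point $\psi(u,w)$ lies in exactly one cube $z\in\mathcal Z$. Define the weights

$$\mu(u)=\int_{u+[0,\delta)^s}M\langle v\rangle^{-2m-2}\,dv,\qquad \lambda(z)=\int_z\langle v\rangle^{-m-1}\,dv .$$

For real vectors $P,Q$ indexed by $\mathcal U$, define their recombination

$$F_\psi(P,Q)(z)=\sum_{u,w\in\mathcal U}P(u)Q(w)\,\mathbf 1\{\psi(u,w)\in z\}.$$

Introduce the $\mathcal U\times\mathcal Z$ matrices

$$T_u(w,z)=\sqrt{\frac{\mu(w)}{\lambda(z)}}\,\mathbf 1\{\psi(u,w)\in z\},\qquad T'_w(u,z)=\sqrt{\frac{\mu(u)}{\lambda(z)}}\,\mathbf 1\{\psi(u,w)\in z\},$$

and put $T(P)=\sum_uP(u)T_u$ and $T'(Q)=\sum_wQ(w)T'_w$.

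Take $n$ even, and use the first $n/2$ subjects. Round their values of $\mathbf u_S$ and $\mathbf w_S$ down to $\delta\mathbb Z^s$. Let $P_n$ and $Q_n$ record the fractions of these subjects at each point of $\mathcal U$. We propose

$$\hat P\in\operatorname*{argmin}_{0\le P\le\mu}\|T(P-P_n)\|,\qquad \hat Q\in\operatorname*{argmin}_{0\le Q\le\mu}\|T'(Q-Q_n)\|. \tag{2}$$

The density estimate is the histogram with cube masses $F_\psi(\hat P,\hat Q)$, normalized to integrate to one. If all masses vanish, equal masses are used.

**Remark 1. The choice of norm.**—Neither input distribution needs to be estimated well in total variation. The spectral norm controls just the error that survives recombination, uniformly over all admissible distributions of the other input. For addition on a cyclic group with uniform weights, it is the largest difference between two characteristic functions. Fitting residuals in spectral norm is reminiscent of the matrix Dantzig selector,<sup>15</sup> although no low-rank structure is assumed here.

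### 2.2 | Network estimation

The full procedure has three steps.

*Step 1.* Put $\eta=\delta(npq)^{-3}$. A candidate mechanism for a gene consists of a link in $\Psi_\eta$ and a coefficient vector with at most $k$ nonzero entries, each in $\eta^2\mathbb Z\cap[-M,M]$. For each $S$ of size at most $m$, and each choice of candidates for its genes, solve (1) for the inputs and compute the estimate of Section 2.1. Denote the resulting list of densities by $\mathcal C_S$.

*Step 2.* Use the remaining subjects to select $\hat f_S\in\mathcal C_S$ by the minimum distance method.<sup>16,17</sup> That is, with $\mathbb P_n$ denoting their empirical distribution of $\mathbf y_S$, minimize

$$\max_{g',g''\in\mathcal C_S}\Big|\int_{\{g'>g''\}}g-\mathbb P_n\{g'>g''\}\Big| \tag{3}$$

over $g\in\mathcal C_S$.

*Step 3.* Search for neighborhoods in the manner of Bresler et al.<sup>18</sup> For gene $j$, call a set $A$ of at most $d$ other genes *admissible* if

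$$\Delta_{\hat f_S}(j,A'\mid A)<\varepsilon/8,\qquad S=\{j\}\cup A\cup A',$$

for every nonempty set $A'$ of at most $d$ genes outside $A\cup\{j\}$. The estimate $\hat G$ joins each gene to the members of a smallest admissible set, if there is one.

**Remark 2. Protection against misspecification.**—Any expression-only density estimate computed from the first half of the sample can be added to $\mathcal C_S$. By result (R1) in Appendix A, the selected density then has, with high probability, at most three times the error of that estimate plus $4\tau$. This holds whether or not (1) is correct. Step 2 thus plays the role of the data-dependent weight in the AGM.

### 2.3 | Statistical properties

We work under four conditions.

**Condition 1.**—Model (1) holds with $\psi_j\in\Psi$ and with $\mathbf x$ independent of $\mathbf w$. Each $\mathbf b_j$ has at most $k$ nonzero entries, $|\mathbf b_j|\le M$, and $E|x_l|\le M$ for all $l$.

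**Condition 2.**—For every set $S$ of at most $m$ genes, $\mathbf u_S$ and $\mathbf w_S$ have densities bounded by $M\langle\cdot\rangle^{-2m-2}$.

**Condition 3.**—For every set $S$ of at most $m$ genes, $\int\langle t\rangle^{2\beta}|E\exp(\mathrm i\,t^\top\mathbf y_S)|^2\,dt\le M$.

**Condition 4.**—The density $f$ is positive and continuous, $G$ has maximum degree at most $d$, and $\Delta_{jl}\ge\varepsilon$ on every edge, where $0<\varepsilon\le1/2$.

Condition 1 expresses sparse regulation. Condition 2 requires both regulation and noise to contribute continuous variation, but it places no smoothness on their densities. Condition 3 is a Sobolev bound of arbitrarily small positive order. Condition 4 expresses network sparsity and minimum edge strength. The coefficients and links need not be identifiable.

**Theorem 1.**—There are constants $C_1,C_2\ge1$ such that, under Conditions 1 to 3, if $n\ge C_1\tau^{-2}\log(pq/\tau)$, then

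$$\max_{|S|\le m}\|\hat f_S-f_S\|_1\le C_2\tau$$

with probability at least $1-p^{-2}$. If Condition 4 also holds and $\tau=\varepsilon/(40C_2)$, then $\hat G=G$ on this event.

Let $n_A$ be the smallest $n$ for which some estimate based on $(\mathbf x_i,\mathbf y_i)_{i\le n}$ recovers $G$ with probability at least $3/4$ under every distribution satisfying Conditions 1 to 4. Define $n_E$ in the same way for estimates based on the expressions alone. Both kinds of estimate may use $\Psi$, $\varepsilon$, and all the constants. Clearly $n_A\le n_E$, and Theorem 1 gives

$$n_A\le C\varepsilon^{-2}\log(pq/\varepsilon).$$

The next theorem provides lower bounds.

**Theorem 2.**—Suppose that $q\ge p\ge d+1$ and that $M\ge M_0$, where $M_0$ depends only on $(d,\beta)$. Fix $\kappa\in(0,2]$ with $\kappa<(d+1)/(2\beta)$. There are $c,\varepsilon_0>0$, depending only on $(d,\beta,\kappa)$, such that for $\varepsilon\le\varepsilon_0$,

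$$\text{(a)}\quad n_A\ge c\,\varepsilon^{-2}\log p,\qquad\qquad\text{(b)}\quad n_E\ge c\,\varepsilon^{-2-\kappa}\log(1/\varepsilon).$$

Both bounds hold even if it is known that $y_j=x_j+w_j$ for all $j$.

When $\beta<(d+1)/4$, we may take $\kappa=2$. The resulting bound is attained.

**Theorem 3.**—For all $p\ge2$, $q\ge1$, and $0<\varepsilon\le1/2$,

$$n_E\le C\{\varepsilon^{-4}\log(1/\varepsilon)+\varepsilon^{-2}\log p\}.$$

Combining the three theorems gives the main conclusion.

**Corollary 1.**—Suppose that $q\ge p\ge d+1$, $M\ge M_0$, and $\varepsilon$ is sufficiently small.

(a) If $\beta<(d+1)/4$, then $n_E\asymp\varepsilon^{-4}\log(1/\varepsilon)+\varepsilon^{-2}\log p$.

(b) If $\varepsilon^{-c_1}\le p\le q\le\varepsilon^{-c_2}$ for fixed $c_1,c_2>0$, then $n_A\asymp\varepsilon^{-2}\log p$, and $n_E/n_A\ge c\,\varepsilon^{-\kappa}$ for every $\kappa$ allowed in Theorem 2.

(c) If the assumptions of both (a) and (b) hold, then

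$$n_E\asymp\frac{n_A^2}{\log n_A}.$$

The constants in (b) and (c) may also depend on $c_1,c_2,\kappa$. Taking $c_1>4$ covers settings in which the number of genes exceeds both sample sizes.

### 2.4 | Computation

Each problem in (2) is a semidefinite program of size polynomial in $1/\tau$. The proof only requires it to be solved to within $\tau$. For fixed $(d,k,\beta,M)$, the numbers of gene sets, candidates, and comparisons are polynomial in $(n,p,q,1/\tau)$. The exponents are large, however. The procedure shows what is statistically attainable and is not proposed for routine use.

## 3 | EXAMPLES

### Example 1. Normal data

For normal $\mathbf y$, an edge with partial correlation $\rho$ has $\Delta_{jl}\le|\rho|/\sqrt{1-\rho^2}$. Condition 4 therefore implies $|\rho|\ge\varepsilon/2$. Misra et al<sup>19</sup> showed that $O(d\,\varepsilon^{-2}\log p)$ expression profiles then suffice. Theorem 2(a) is proved with jointly normal data, so under normality regulators can change the minimax sample size by only a constant factor. Corollary 1(b) shows that, in its regime, regulators make the whole nonparametric class learnable at this Gaussian order.

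### Example 2. Dependence attenuated by addition

The idea behind Theorem 2(b) is as follows. Suppose that the densities of $\mathbf u_S$ and $\mathbf w_S$ each carry $K$ oscillations of amplitude $K^{-1/2}$, at the same unknown frequencies. Adding independent vectors multiplies their Fourier coefficients. Thus $\mathbf y_S$ carries $K$ oscillations of amplitude $K^{-1}$, which together create dependence of strength $\varepsilon\asymp K^{-1/2}$. Locating the oscillations takes about $K\log K$ subjects when the inputs are observed, and about $K^2\log K$ when only their sum is observed.

### Example 3. Uncorrelated noise

The theory of the AGM assumes only that regulators and residuals are uncorrelated. Under joint normality, this is the same as independence. In general, it is not enough for Theorem 1.

**Proposition 1.**—Suppose that $k\ge d+1$, and replace independence in Condition 1 by $E(\mathbf x\mathbf w^\top)=\mathbf 0$. Under the assumptions of Theorem 2, $n_A\ge c\,\varepsilon^{-2-\kappa}\log(1/\varepsilon)$ for sufficiently small $\varepsilon$, even if all links are additive.

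## 4 | DISCUSSION

The AGM rests on the idea that estimating the regulated and residual parts separately should improve the network of their combination. We have shown that, without normality, this idea can yield a polynomial reduction in sample size. In the regime of Corollary 1(c), the reduction is nearly quadratic, and both sample sizes are determined up to constants. The gain comes from observing the regulators, since the expression-only benchmark may exploit every structural assumption.

The results have limitations. They are minimax statements, and Example 1 shows that some distributions allow much less gain. The degree is fixed, and the constants grow rapidly with it. Condition 2 excludes unregulated genes and genes whose regulators are all discrete. For $\beta\ge(d+1)/4$, we prove a polynomial separation but do not determine the exact order of $n_E$. We have not conducted numerical studies, and a practical version of the procedure remains to be developed.

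## APPENDIX A

### PROOF OF THEOREM 1

The Appendices use the following published results.

**(R1)** Let $\mathcal C$ be a fixed finite list of densities, and let $\hat g$ be selected as in (3) from $n'$ iid observations with density $g_0$. Then $\|\hat g-g_0\|_1\le3\min_{g\in\mathcal C}\|g-g_0\|_1+4t$ with probability at least $1-2|\mathcal C|^2e^{-2n't^2}$. This is the minimum distance bound in Chapter 6 of Devroye and Lugosi,<sup>17</sup> combined with Hoeffding's inequality.

**(R2)** Let $\bar Z$ be the mean of $n'$ iid copies of a $d_1\times d_2$ random matrix $Z$ with $\|Z\|\le b$ and $E\|Z\|^2\le v$. Then

$$\Pr(\|\bar Z-EZ\|\ge t)\le(d_1+d_2)\exp\{-n't^2/(2v+4bt/3)\}.$$

See Corollary 6.2.1 of Tropp.<sup>20</sup>

**(R3)** For fixed $d_1\times d_2$ matrices $A_z$ and iid standard normal $\gamma_z$,

$$E\Big\|\sum_z\gamma_zA_z\Big\|\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big(\Big\|\sum_zA_zA_z^\top\Big\|,\Big\|\sum_zA_z^\top A_z\Big\|\Big).$$

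See Theorem 4.1.1 of Tropp.<sup>20</sup>

**(R4)** If a finite set $\mathcal V$ is $t$-separated in Euclidean norm and $\gamma$ is a standard normal vector, then $t\sqrt{\log|\mathcal V|}\le C\,E\max_{v\in\mathcal V}\gamma^\top v$ for an absolute constant $C$. This is Sudakov's inequality.<sup>21</sup>

**Lemma A1.**—For densities $g,g'$ on coordinates partitioned into $A_0,A_1,A_2$,

$$\|\Pi g-\Pi g'\|_1\le\|(g-g')_{A_0\cup A_1}\|_1+\|(g-g')_{A_0\cup A_2}\|_1+\|(g-g')_{A_0}\|_1 .$$

In particular, $|\Delta_g-\Delta_{g'}|\le4\|g-g'\|_1$.

*Proof.* Abbreviate the marginals as $g_{01},g_{02},g_0$. Let $g_{1|0}$ be the conditional density, chosen as an arbitrary density where $g_0=0$. Then

$$\Pi g-\Pi g'=g_{1|0}(g_{02}-g'_{02})+(g_{1|0}-g'_{1|0})g'_{02}.$$

The first term has norm $\|g_{02}-g'_{02}\|_1$. The second has norm $\|g_{1|0}g'_0-g'_{01}\|_1\le\|g'_0-g_0\|_1+\|g_{01}-g'_{01}\|_1$. The last assertion follows because marginalization does not increase the $L_1$ norm. ∎

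**Lemma A2.**—Under Condition 4, if densities $\hat f_S$ satisfy $\|\hat f_S-f_S\|_1\le\varepsilon/40$ for all $|S|\le m$, then Step 3 returns $G$.

*Proof.* By Lemma A1, each statistic in Step 3 is within $\varepsilon/10$ of its population value. For a positive continuous density, the pairwise Markov property implies the global one.<sup>22</sup> The true neighborhood $N_j$ of gene $j$ is therefore admissible.

Suppose that $A$ omits some $l\in N_j$, and take $A'=N_j\setminus A$. Let $g=f_{j|A}f_{-j}$, where $f_{-j}$ is the marginal density of all genes except $j$. Under $g$, genes $j$ and $l$ are independent given all others. Also, $f=f_{j|A\cup A'}f_{-j}$. Lemma A1 gives

$$\varepsilon\le\Delta_{jl}\le4\|f-g\|_1=4\Delta_{f_S}(j,A'\mid A).$$

The corresponding statistic is at least $\varepsilon/4-\varepsilon/10>\varepsilon/8$. Hence every admissible set contains $N_j$, and $N_j$ is the unique smallest one. ∎

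Now fix $S$. Since $s\le m$, the definitions give

$$\sum_{u\in\mathcal U}\mu(u)\langle u\rangle^{m+1}\le C,\qquad\sum_{z\in\mathcal Z}\lambda(z)\le C,\qquad|\mathcal U|+|\mathcal Z|\le\tau^{-C}. \tag{A1}$$

Let $\bar u,\bar w$ be the true $\mathbf u_S,\mathbf w_S$ rounded down to $\delta\mathbb Z^s$. Let $P^0,Q^0$ be their probability mass functions restricted to $\mathcal U$. By Condition 2, $0\le P^0,Q^0\le\mu$.

**Lemma A3.**—(i) For any links $\psi'\in\Psi^S$, any $u\in\mathcal U$, and any $z\in\mathcal Z$,

$$\sum_{w:\,\psi'(u,w)\in z}\mu(w)\le C\langle u\rangle^{m+1}\lambda(z). \tag{A2}$$

The same holds with the two arguments interchanged.

(ii) Assume Conditions 1 to 3. If each $\psi'_j$ is within $\delta$ of the true link on $[-R,R]^2$, then the histogram with masses $F_{\psi'}(P^0,Q^0)$ is within $C\tau$ of $f_S$ in $L_1$.

*Proof.* (i) The lower bound on the slopes confines each coordinate of $w$ to an interval of length $Mh$. The sum therefore has at most $C(h/\delta)^s$ terms. Since $\langle\psi'(u,w)\rangle\le2M\langle u\rangle\langle w\rangle$, each term satisfies

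$$\mu(w)\le C\delta^s\langle w\rangle^{-m-1}\le C\delta^s\langle u\rangle^{m+1}\langle\psi'(u,w)\rangle^{-m-1}\le C(\delta/h)^s\langle u\rangle^{m+1}\lambda(z).$$

This proves (A2). The argument is symmetric in $u$ and $w$.

(ii) By independence, $F_{\psi'}(P^0,Q^0)(z)=\Pr\{\bar u,\bar w\in\mathcal U,\ \psi'(\bar u,\bar w)\in z\}$. By Condition 2, the probability that $\bar u$ or $\bar w$ falls outside $\mathcal U$ is at most $CR^{-m-1}=C\tau$.

When both lie in $\mathcal U$, we have $|\mathbf y_S-\psi'(\bar u,\bar w)|\le3M\delta$. These two points then share a cube unless some $y_j$ is within $3M\delta$ of one of at most $CR/h$ fixed multiples of $h$. Given $u_j$, the density of $y_j$ is at most $M^2$. This exceptional event thus has probability at most $CR\delta/h=C\tau$. Hence

$$\sum_{z\in\mathcal Z}\big|F_{\psi'}(P^0,Q^0)(z)-\Pr(\mathbf y_S\in z)\big|+\Pr\Big(\mathbf y_S\notin\bigcup_{z\in\mathcal Z}z\Big)\le C\tau .$$

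Let $\bar f_S$ be obtained by averaging $f_S$ over each cube of the grid. Jensen's inequality, Plancherel's identity, and Condition 3 give

$$\|f_S-\bar f_S\|_2^2\le h^{-s}\int_{|v|\le h}\|f_S(\cdot+v)-f_S\|_2^2\,dv\le Ch^{2\min(\beta,1)}=C\tau^4 .$$

The cubes in $\mathcal Z$ have total volume at most $CR^m\le C/\tau$. By the Cauchy-Schwarz inequality, the integral of $|f_S-\bar f_S|$ over them is at most $C\tau$. Combining the bounds proves (ii). ∎

**Lemma A4.**—Assume Condition 2 and fix $\psi'\in\Psi^S$. Compute (2) with these links and with the true rounded inputs. With probability at least $1-\tau^{-C}e^{-cn\tau^2}$,

$$\|F_{\psi'}(\hat P,\hat Q)-F_{\psi'}(P^0,Q^0)\|_1\le C\tau .$$

*Proof.* Each row of $T_u$ has one nonzero entry, so $T_u^\top T_u$ is diagonal. By (A2), $\|T_u\|^2\le C\langle u\rangle^{m+1}\le C/\tau$. Set $T_u=0$ for $u\notin\mathcal U$. Then (A1) gives $E\|T_{\bar u}\|^2\le C$.

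The matrix $T(P_n)$ is the mean of $n/2$ independent copies of $T_{\bar u}$, whose expectation is $T(P^0)$. Apply (R2), and argue in the same way for $T'$. With the stated probability, both $\|T(P_n-P^0)\|$ and $\|T'(Q_n-Q^0)\|$ are at most $\tau$. Since $P^0$ and $Q^0$ are feasible in (2),

$$\|T(\hat P-P^0)\|\le2\tau,\qquad\|T'(\hat Q-Q^0)\|\le2\tau .$$

Take any real vector $P$, any $0\le Q\le\mu$, and any $e\in\{-1,1\}^{\mathcal Z}$. With vector operations taken entrywise,

$$e^\top F_{\psi'}(P,Q)=(Q/\sqrt\mu)^\top\,T(P)\,(e\sqrt\lambda)\le\Big(\sum_w\mu(w)\sum_z\lambda(z)\Big)^{1/2}\|T(P)\|.$$

Thus $\|F_{\psi'}(P,Q)\|_1\le C\|T(P)\|$. Symmetrically, $\|F_{\psi'}(P,Q)\|_1\le C\|T'(Q)\|$ for $0\le P\le\mu$ and any real $Q$. Apply these two bounds to

$$F_{\psi'}(\hat P,\hat Q)-F_{\psi'}(P^0,Q^0)=F_{\psi'}(\hat P-P^0,\hat Q)+F_{\psi'}(P^0,\hat Q-Q^0).$$

This proves the lemma. ∎

*Completion of the proof.* For each gene, round $\mathbf b_j$ toward zero to obtain a candidate $\mathbf b'_j$. Choose $\psi'_j\in\Psi_\eta$ within $\eta$ of $\psi_j$ on $[-1/\eta,1/\eta]^2$. These choices are nonrandom. Let $u'_{ij},w'_{ij}$ be the inputs computed from them in Step 1.

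By Markov's inequality, all $|x_{il}|$, $|u_{ij}|$, and $|w_{ij}|$ are at most $1/\eta$, except with probability $Cn(p+q)\eta$. On this event, $|u'_{ij}-u_{ij}|\le k\eta$. Moreover, since $\psi'_j(u'_{ij},w'_{ij})=\psi_j(u_{ij},w_{ij})$,

$$|w'_{ij}-w_{ij}|\le M\,|\psi_j(u_{ij},w_{ij})-\psi'_j(u'_{ij},w_{ij})|\le M(1+Mk)\eta .$$

By Condition 2, each true input is within $C\eta$ of $\delta\mathbb Z$ with probability at most $C\eta/\delta$. Therefore all computed inputs have the same rounded values as the true inputs, except with probability $Cnpq\,\eta/\delta=C(npq)^{-2}$.

On this event, Lemmas A3 and A4 describe the histogram built from this candidate. Normalizing a nonnegative function at most doubles its $L_1$ distance from a density. So, outside the exceptional event of Lemma A4, $\mathcal C_S$ contains a density within $C\tau$ of $f_S$.

We have $|\mathcal C_S|\le(npq/\tau)^C$, and there are at most $p^m$ nonempty sets $S$. Apply (R1) with $t=\tau$, conditionally on the first half of the sample. The bound $\max_S\|\hat f_S-f_S\|_1\le C_2\tau$ then fails with probability at most

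$$C(npq)^{-2}+(npq/\tau)^Ce^{-cn\tau^2}.$$

Since $\log n=\log(n\tau^2)+2\log(1/\tau)$, this is at most $p^{-2}$ when $C_1$ is sufficiently large. Lemma A2 gives the assertion about $\hat G$. ∎

## APPENDIX B

### PROOFS OF THEOREM 2 AND PROPOSITION 1

For Theorem 2, take $y_j=x_j+w_j$ with $\mathbf x$ independent of $\mathbf w$. Under the *null distribution*, all components of $\mathbf x$ and $\mathbf w$ are independent standard normal, and the network is empty. Conditions 1 to 4 hold for it when $M_0$ is large.

#### Proof of Theorem 2(a)

For each $l\le\lfloor p/2\rfloor$, form an alternative by giving $w_{2l-1}$ and $w_{2l}$ correlation $\rho=\pi\varepsilon\le1/2$. Its network has one edge, whose strength is at least

$$E\operatorname{sign}(y_{2l-1}y_{2l})=(2/\pi)\arcsin(\rho/2)\ge\varepsilon .$$

Thus Conditions 1 to 4 hold.

Under the null, the $n$-sample likelihood ratios of these alternatives are independent, with mean one and second moment $(1-\rho^2)^{-n}$. Their uniform mixture therefore has $\chi^2$ divergence $\{(1-\rho^2)^{-n}-1\}/\lfloor p/2\rfloor$ from the null.

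Recovery with probability $3/4$ requires total variation distance at least $1/2$, and hence $\chi^2\ge1$. It follows that $(1-\rho^2)^{-n}\ge1+\lfloor p/2\rfloor\ge\sqrt p$, so $n\ge(\log p)/(4\rho^2)$. ∎

#### Proof of Theorem 2(b)

Put $r=d+1$. Only the first $r$ coordinates of $\mathbf x$ and $\mathbf w$ will differ from the null. In this proof, $f$ denotes the density of the first $r$ expressions, and $f_0$ is the $\mathcal N(0,2I_r)$ density. Constants depend only on $(d,\beta,\kappa)$, and limits are taken as $\varepsilon\to0$.

Fix $\gamma$ with $2\kappa/r<\gamma<1/\beta$. With $C_0=3000$, set

$$K=\lfloor\varepsilon^{-\kappa}/C_0^2\rfloor,\qquad a=C_0\varepsilon\sqrt K\le1,\qquad J=\lceil\varepsilon^{-\gamma}\rceil,\qquad N=J^r,$$

$$L=\log(1/\varepsilon),\qquad\zeta=e^{-L^2/4},\qquad\Lambda=\tfrac12(r\gamma-2\kappa)L,\qquad n=\lfloor\Lambda K^2/a^2\rfloor .$$

Then $n\asymp\varepsilon^{-2-\kappa}\log(1/\varepsilon)$, and $\zeta$ tends to zero faster than every power of $\varepsilon$. Also,

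$$K^2e^\Lambda/N\to0,\qquad\Lambda/K\to0,\qquad\varepsilon^2(LJ)^{2\beta}\to0. \tag{B1}$$

We show that $n$ expression profiles do not suffice.

*Step 1: bounded densities on the torus.* Give $\mathbb T=(\mathbb R/2\pi\mathbb Z)^r$ its uniform probability measure, and write $\circledast$ for convolution on $\mathbb T$. Draw frequencies $\xi_1,\dots,\xi_K$ uniformly from $\{1,\dots,J\}^r$ and phases $\theta_\ell,\theta'_\ell$ uniformly from $[0,2\pi)$, all independently. Define the Salem-Zygmund product

$$V(t)=\operatorname{Im}\prod_{\ell=1}^K\big\{1+\mathrm iK^{-1/2}\cos(\xi_\ell^\top t+\theta_\ell)\big\}.$$

Define $V'$ with the same frequencies and the phases $\theta'_\ell$. Both functions are bounded in absolute value by $(1+1/K)^{K/2}<2$. Hence

$$H=1+\frac a8\Big(V-\int V\Big),\qquad H'=1+\frac18\Big(V'-\int V'\Big)$$

are densities on $\mathbb T$ with values in $[1/2,3/2]$.

Let $\sigma$ range over the vectors in $\{-1,0,1\}^K$ whose number $\#\sigma$ of nonzero entries is odd. Put $\xi_\sigma=\sum_\ell\sigma_\ell\xi_\ell$. Expanding the product gives

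$$V(t)=\sum_\sigma c_\sigma e^{\mathrm i\sigma^\top\theta}e^{\mathrm i\xi_\sigma^\top t},\qquad c_\sigma=(-1)^{(\#\sigma-1)/2}(2\sqrt K)^{-\#\sigma}.$$

We will use the bounds

$$\sum_{\#\sigma=j}c_\sigma^2\le\frac{2^{-j}}{j!},\qquad\Pr(\xi_\sigma=\xi_{\sigma'})\le\frac1N\quad(\sigma\ne\sigma'). \tag{B2}$$

The first follows by counting, and it implies $\sum_\sigma c_\sigma^2<1$. For the second, condition on all frequencies except one at which $\sigma$ and $\sigma'$ differ.

Convolution multiplies Fourier coefficients. Therefore

$$\Phi:=H\circledast H'=1+\frac a{64}(g_1+g_2),\qquad g_1(t)=\frac1{2K}\sum_{\ell=1}^K\cos(\xi_\ell^\top t+\theta_\ell+\theta'_\ell).$$

Here $g_2$ is the sum of $c_\sigma c_{\sigma'}e^{\mathrm i(\sigma^\top\theta+\sigma'^\top\theta')}e^{\mathrm i\xi_\sigma^\top t}$ over pairs with $\xi_\sigma=\xi_{\sigma'}\ne0$, omitting the pairs with $\sigma=\sigma'$ and $\#\sigma=1$. Terms from distinct pairs are orthogonal when averaged over the phases. By (B2),

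$$E\|g_2\|_2^2\le\frac1N\sum_{\sigma\ne\sigma'}c_\sigma^2c_{\sigma'}^2+\sum_{\#\sigma\ge3}c_\sigma^4\le\frac1N+\frac1{K^3}. \tag{B3}$$

*Step 2: the regulator and noise densities.* Let $\varphi$ be the $\mathcal N(0,I_r)$ density. Give the first $r$ regulators the density $\varphi(u)H(Lu)/Z$, and give the first $r$ noise variables the density $\varphi(w)H'(Lw)/Z'$, where $Z,Z'$ are normalizing constants. Both densities are at most $3\varphi$. Thus Conditions 1 and 2 hold, and $f$ is positive and continuous.

If $\mathbf e\sim\mathcal N(0,vI_r)$ with $v\ge1/2$, the density of $L\mathbf e$ modulo $2\pi$ is

$$\sum_{\nu\in\mathbb Z^r}e^{-vL^2\|\nu\|_2^2/2}e^{\mathrm i\nu^\top t}=1+O(\zeta), \tag{B4}$$

uniformly in $t$. In particular, $Z,Z'=1+O(\zeta)$. Moreover, $\varphi(u)\varphi(y-u)$ equals $f_0(y)$ times the $\mathcal N(y/2,I_r/2)$ density at $u$. Taking $v=1/2$ in (B4), we obtain, uniformly in $y$,

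$$\frac{f(y)}{f_0(y)}=\frac{E_{\mathbf e}\{H(Ly/2+L\mathbf e)H'(Ly/2-L\mathbf e)\}}{ZZ'}=\Phi(Ly)+O(\zeta). \tag{B5}$$

*Step 3: smoothness.* Let $H_\nu,H'_\nu$ be the Fourier coefficients of $H,H'$. The first $r$ regulators have characteristic function $Z^{-1}\sum_\nu H_\nu e^{-\|t+L\nu\|_2^2/2}$, and the same formula applies to the noise with $Z',H'$. For $L\ge1$, we have $\sum_\nu e^{-\|t+L\nu\|_2^2/2}\le C$. By the Cauchy-Schwarz inequality, the squared modulus of the characteristic function of $f$ is at most

$$C\sum_{\nu,\nu'}|H_\nu|^2|H'_{\nu'}|^2\exp\big\{-\|t+L(\nu+\nu')/2\|_2^2-L^2\|\nu-\nu'\|_2^2/4\big\}.$$

Taking a marginal sets some coordinates of $t$ to zero, and genes beyond the first $r$ contribute Gaussian factors. Every integral in Condition 3 is therefore at most $C(d,\beta)\,\Xi$, where

$$\Xi=\sum_{\nu,\nu'}|H_\nu|^2|H'_{\nu'}|^2(1+L|\nu|+L|\nu'|)^{2\beta}\,\zeta^{\mathbf 1\{\nu\ne\nu'\}}.$$

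The term $\nu=\nu'=0$ equals one. Given the frequencies, $H$ and $H'$ are independent. For $\nu\ne0$, the conditional mean of $|H_\nu|^2$ is $(a/8)^2\sum_{\xi_\sigma=\nu}c_\sigma^2$, and the same holds for $H'$ with $a$ replaced by one. Also, $|\xi_\sigma|\le J\,\#\sigma$.

By (B2) and $c_\sigma^2\le1/K$, the terms with $\nu=\nu'\ne0$ have total expectation at most

$$Ca^2(LJ)^{2\beta}\sum_{\sigma,\sigma'}(\#\sigma)^{2\beta}c_\sigma^2c_{\sigma'}^2\Pr(\xi_\sigma=\xi_{\sigma'})\le Ca^2(LJ)^{2\beta}\Big(\frac1K+\frac1N\Big).$$

The terms with $\nu\ne\nu'$ have total expectation at most $C\zeta(LJ)^{2\beta}$. Since $a^2/K=C_0^2\varepsilon^2$, both quantities tend to zero by (B1). Thus $\Pr(\Xi\le2)\to1$, and Condition 3 holds on this event when $M_0$ is large.

*Step 4: edge strength.* Let $\mathcal D$ be the event that the frequencies are distinct, so that $\Pr(\mathcal D)\ge1-K^2/N$. Let $\mathcal E$ be the event that $\mathcal D$ holds together with

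$$\Xi\le2,\qquad\|g_1\|_4^4\le K^{-2},\qquad\|g_2\|_2\le K^{-1}.$$

Independence of the phases gives $E\|g_1\|_4^4\le3/(64K^2)$. Markov's inequality and (B3) then show that $\Pr(\mathcal E)\ge0.9$ for small $\varepsilon$.

On $\mathcal E$, we have $\|g_1\|_2^2=1/(8K)$. By Hölder's inequality,

$$\|g_1\|_1\ge\|g_1\|_2^3/\|g_1\|_4^2\ge1/(23\sqrt K).$$

Also, $a\|g_2\|_2+\zeta=o(\varepsilon)$. From (B4) with $v=2$ and (B5),

$$\|f-f_0\|_1\ge\frac a{128}\|g_1\|_1-o(\varepsilon)\ge\frac{3000}{2944}\,\varepsilon-o(\varepsilon).$$

Every coordinate of every $\xi_\ell$ is nonzero. Integrating $f_0(y)g_1(Ly)$ over any one coordinate thus leaves a function with $L_1$ norm at most $\zeta$. Hence every proper marginal of $f-f_0$ has norm $o(\varepsilon)$.

Take any two of the first $r$ genes, and condition on the other $r-2$. Since $\Pi f_0=f_0$, Lemma A1 gives $\|\Pi f-f_0\|_1=o(\varepsilon)$. The pair therefore has strength at least $\varepsilon$ when $\varepsilon$ is small. The remaining genes are independent and do not affect this strength. So, on $\mathcal E$, the network is a clique on $d+1$ genes, and Conditions 1 to 4 all hold.

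*Step 5: indistinguishability.* We show that the mixture $E(f^{\otimes n})$ is at total variation distance $o(1)$ from $f_0^{\otimes n}$.

Consider the Markov kernel that maps $t\in\mathbb T$ to the conditional distribution of $y\sim f_0$ given $Ly=t$ modulo $2\pi$. By (B4) and (B5), it sends $\Phi$ to within $O(\zeta)$ of $f$, and the uniform density to within $O(\zeta)$ of $f_0$, in $L_1$. Since $n\zeta\to0$, it suffices to compare $E(\Phi^{\otimes n})$ with the uniform density on $\mathbb T^n$.

Put $\Phi_1=1+ag_1/64$. This is a density bounded below by $1/2$, so the Kullback-Leibler divergence of $\Phi$ from $\Phi_1$ is at most $\int(\Phi-\Phi_1)^2/\Phi_1\le a^2\|g_2\|_2^2$. Pinsker's inequality, (B3), and (B1) give

$$E\operatorname{TV}(\Phi^{\otimes n},\Phi_1^{\otimes n})\le\big(na^2E\|g_2\|_2^2\big)^{1/2}\le\{\Lambda(K^2/N+1/K)\}^{1/2}\to0 .$$

Conditioning on $\mathcal D$ changes the mixture by $o(1)$. Take an independent copy of the construction, marked with tildes. Let $W$ count the indices $\ell$ for which $\xi_\ell\in\{\tilde\xi_1,\dots,\tilde\xi_K\}$. On $\mathcal D\cap\tilde{\mathcal D}$, we have $|\int g_1\tilde g_1|\le W/(8K^2)$, and so

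$$\Big(\int\Phi_1\tilde\Phi_1\Big)^n\le\exp(na^2W/K^2)\le e^{\Lambda W}.$$

Given the second copy, and without conditioning on $\mathcal D$, the variable $W$ is binomial with $K$ trials and success probability at most $K/N$. Consequently,

$$\int\big\{E(\Phi_1^{\otimes n}\mid\mathcal D)\big\}^2\le\frac{E\,e^{\Lambda W}}{\Pr(\mathcal D)^2}\le\frac{\exp(K^2e^\Lambda/N)}{\Pr(\mathcal D)^2}\to1 .$$

The $\chi^2$ divergence from the uniform density tends to zero, which proves the claim.

Finally, suppose that an expression-only estimate succeeds with probability $3/4$ throughout the class. It returns the empty network with probability at least $3/4$ under the null, and with probability at most $1/4+0.1$ under the mixture. This contradicts Step 5. Since extra subjects can always be discarded, $n_E>n$. ∎

#### Proof of Proposition 1

Keep the distributions of $\mathbf y$ just constructed, including the null, but generate the regulators differently. For $j\le p$, set $x_j=y_j/2+e_j$, where $\mathbf e\sim\mathcal N(0,I_p/2)$ is independent of $\mathbf y$. Let any further regulators be independent standard normal. The distribution of $\mathbf x$ given $\mathbf y$ is the same in all cases. Observing $\mathbf x$ therefore does not change the total variation distance in Step 5.

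It remains to verify the modified conditions under the null and on $\mathcal E$. Take additive links, and set

$$B=\{E(\mathbf x\mathbf x^\top)\}^{-1}E(\mathbf x\mathbf y^\top),\qquad\mathbf u=B^\top\mathbf x,\qquad\mathbf w=\mathbf y-\mathbf u .$$

Then $E(\mathbf x\mathbf w^\top)=\mathbf 0$. The matrix $B$ consists of an $r\times r$ block, an identity block, and zero rows. Each column thus has at most $d+1\le k$ nonzero entries.

By (B4) and (B5), $\int(f/f_0-1)^2f_0=O(\varepsilon^2)$ on $\mathcal E$. The second moment matrix of $f$ is therefore $2I_r+O(\varepsilon)$, and the first block of $B$ is $I_r+O(\varepsilon)$. Since $f\le9f_0$, the densities of $\mathbf u_S$ and $\mathbf w_S$ are at most nine times centered normal densities with covariance $I+O(\varepsilon)$. The modified Condition 1 and Condition 2 follow when $M_0$ is large. Conditions 3 and 4 concern only $\mathbf y$ and are unchanged. ∎

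## APPENDIX C

### PROOF OF THEOREM 3

We construct a fixed list of densities that approximates every possible $f_S$. Fix $S$ with $|S|\le m$ and links $\psi'\in\Psi_\delta^S$, and put

$$\mathcal V=\{F_{\psi'}(P,Q)/\sqrt\lambda:\ 0\le P,Q\le\mu\}\subset\mathbb R^{\mathcal Z}.$$

Define the $\mathcal U\times\mathcal U$ matrices

$$A_z(u,w)=\sqrt{\mu(u)\mu(w)/\lambda(z)}\;\mathbf 1\{\psi'(u,w)\in z\}.$$

The $z$th coordinate of $F_{\psi'}(P,Q)/\sqrt\lambda$ is $(P/\sqrt\mu)^\top A_z(Q/\sqrt\mu)$. By (A1), for every $\gamma\in\mathbb R^{\mathcal Z}$,

$$\sup_{v\in\mathcal V}\gamma^\top v\le C\Big\|\sum_z\gamma_zA_z\Big\|.$$

For any $e\in\mathbb R^{\mathcal U}$, the Cauchy-Schwarz inequality, (A2), and (A1) give

$$\begin{aligned}\sum_z\|A_ze\|_2^2&=\sum_u\mu(u)\sum_z\frac1{\lambda(z)}\Big(\sum_{w:\,\psi'(u,w)\in z}\sqrt{\mu(w)}\,e(w)\Big)^2\\&\le C\sum_u\mu(u)\langle u\rangle^{m+1}\|e\|_2^2\le C\|e\|_2^2 .\end{aligned}$$

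Thus $\|\sum_zA_z^\top A_z\|\le C$, and by symmetry $\|\sum_zA_zA_z^\top\|\le C$. By (R3) and (R4), a maximal $\tau$-separated subset of $\mathcal V$ has log cardinality at most $C\tau^{-2}\log(1/\tau)$. Such a subset is a $\tau$-net. Moreover, (A1) gives $\|F-F'\|_1\le C\|(F-F')/\sqrt\lambda\|_2$ for all $F,F'\in\mathbb R^{\mathcal Z}$.

Multiply each point of the net by $\sqrt\lambda$ and form the normalized histogram. Take the union over the at most $\tau^{-C}$ choices of $\psi'$. This gives a nonrandom list $\mathcal C$ with $\log|\mathcal C|\le C\tau^{-2}\log(1/\tau)$. By Lemma A3(ii), under Conditions 1 to 3 the list contains a density within $C\tau$ of $f_S$.

Apply (R1) with $t=\tau$ to this list, using only the expressions, and take a union bound over at most $p^m$ sets $S$. If

$$n\ge C\tau^{-2}\{\tau^{-2}\log(1/\tau)+\log p\},$$

then all selected densities have error at most $C\tau$ with probability at least $3/4$. Taking $\tau=c\varepsilon$ and applying Lemma A2 completes the proof. ∎

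## REFERENCES

1. Meinshausen N, Bühlmann P. High-dimensional graphs and variable selection with the lasso. *Ann Stat*. 2006;34:1436–1462.
2. Friedman J, Hastie T, Tibshirani R. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*. 2008;9:432–441.
3. Chai H, Shi X, Zhang Q, Zhao Q, Huang Y, Ma S. Analysis of cancer gene expression data with an assisted robust marker identification approach. *Genet Epidemiol*. 2017;41:779–789.
4. Hidalgo SJT, Wu M, Ma S. Assisted clustering of gene expression data using ANCut. *BMC Genomics*. 2017;18:623.
5. Fan X, Fang K, Ma S, Wang S, Zhang Q. Assisted graphical model for gene expression data analysis. *Stat Med*. 2019;38:2364–2380.
6. Shah RD, Peters J. The hardness of conditional independence testing and the generalised covariance measure. *Ann Stat*. 2020;48:1514–1538.
7. Neykov M, Balakrishnan S, Wasserman L. Minimax optimal conditional independence testing. *Ann Stat*. 2021;49:2151–2177.
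8. Gao M, Wang Y, Aragam B. Optimal structure learning and conditional independence testing. arXiv:2507.05689; 2025.
9. Frees EW. Estimating densities of functions of observations. *J Am Stat Assoc*. 1994;89:517–525.
10. Giné E, Mason DM. On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann Stat*. 2007;35:1105–1145.
11. Schick A, Wefelmeyer W. Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli*. 2013;19:2250–2276.
12. Donoho DL, Johnstone IM. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab Theory Relat Fields*. 1994;99:277–303.
13. Ingster YI, Suslina IA. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer; 2003.
14. Salem R, Zygmund A. On lacunary trigonometric series. *Proc Natl Acad Sci USA*. 1947;33:333–338.
15. Candès EJ, Plan Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans Inf Theory*. 2011;57:2342–2359.
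16. Yatracos YG. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann Stat*. 1985;13:768–774.
17. Devroye L, Lugosi G. *Combinatorial Methods in Density Estimation*. New York: Springer; 2001.
18. Bresler G, Mossel E, Sly A. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J Comput*. 2013;42:563–578.
19. Misra S, Vuffray M, Lokhov AY. Information theoretic optimal learning of Gaussian graphical models. In: Conference on Learning Theory; 2020. arXiv:1703.04886.
20. Tropp JA. An introduction to matrix concentration inequalities. *Found Trends Mach Learn*. 2015;8:1–230.
21. Ledoux M, Talagrand M. *Probability in Banach Spaces*. Berlin: Springer; 1991.
22. Lauritzen SL. *Graphical Models*. Oxford: Oxford University Press; 1996.
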